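\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=\upshape(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{assPS}{Assumption PS}
\newtheorem*{assDGP}{Assumption DGP}
\newtheorem*{assAL}{Assumption AL}
\newtheorem*{assSM}{Assumption SM}
\newtheorem*{assLIN}{Assumption LIN}
\newtheorem*{assNR}{Assumption NR}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Aa}{\mathscr{A}}
\newcommand{\eps}{\varepsilon}
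\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\top}}

\begin{document}

\title{Nonlinearity Can Identify Expectations:\\
Observational Equivalence in Time-Separable\\ Forward-Looking SVARs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We characterise observational equivalence in rational expectations
models whose equations are sums of unknown Lipschitz functions of the
endogenous variables at different dates, and whose disturbances have unknown
(e.g.\ VARMA) dynamics. If such a model is linear, none of its coefficients is
identified. We show that a second model fits the data if and only if it is a
rational filter of the true one, provided that the data come from a
nondegenerate recursive equilibrium that is asymptotically linear in one
direction and satisfies a rank condition there. Among piecewise affine models,
these last two requirements can be replaced by a smoothing condition. For given
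lead and lag orders, the dimension of the identified set is then determined by
the number of zeros of a rectangular matrix polynomial. When there are no
zeros, all the structural equations, including their expectational terms, are
identified up to one constant matrix, without further exclusion restrictions.
In a model with both leads and lags, a single contemporaneous nonlinear term
generically removes every zero. We give sufficient conditions for our
assumptions in regime-switching models, and apply the results to a New
Keynesian model with a kinked Phillips curve.
\end{abstract}

\tableofcontents

\section{Introduction}

Macroeconomic theory describes agents who look ahead. After linearisation, its
equilibrium conditions typically read
\begin{equation}\label{eq:lin}
\sum_{j=-k}^{m}A_j\,\E_t z_{t+j}=s_t,
\end{equation}
where $z_t$ collects $p$ endogenous variables and $s_t$ is a vector of serially
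correlated disturbances. The coefficients on the leads matter whenever a change
of policy rule is contemplated, because they govern how private behaviour
responds to the new rule. They are also hard to learn. Sims (1980), drawing on
Hatanaka (1975), made the confounding of expectations, lags and serial
correlation a central part of his case against structural macroeconometric
models. In its starkest form, the difficulty is the following.
\begin{quote}
(NID)\quad If the serial correlation of $s_t$ is unknown, then data generated
by one linear model \eqref{eq:lin} are consistent with every other.
\end{quote}
There have been two responses. Structural vector autoregressions (SVARs) give
up on the equations, and aim only at the shocks, which the data determine up to
an orthogonal matrix. Dynamic stochastic general equilibrium (DSGE) models keep
the equations, and restrict them tightly enough for a few parameters to be
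identified (Komunjer and Ng, 2011; Koci\k{e}cki and Kolasa, 2018).

Duffy and Mavroeidis (2026), henceforth DM, have recently shown that the first
response survives a great deal of nonlinearity. In the model
\begin{equation}\label{eq:DM}
g_0(z_t)=g_1(z_{t-1},\dots,z_{t-k})+\eps_t,
\end{equation}
with unknown functions and i.i.d.\ shocks, an orthogonal matrix is still the
only indeterminacy, under regularity and support conditions. Nonlinearity thus
costs nothing. But \eqref{eq:DM} contains neither rational expectations nor
persistent disturbances, and so it leaves (NID) untouched. The omission matters
for their leading application. Whether the Phillips curve is nonlinear is
disputed largely because of how expectations are treated (Benigno and
Eggertsson, 2023; Beaudry, Hou and Portier, 2025), and DM handle this by adding
a measure of expected inflation to the observables.

This paper asks whether nonlinearity can overturn (NID). We add expectations and
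serial correlation to the time-separable version of \eqref{eq:DM}, obtaining
\begin{equation}\label{eq:model}
\sum_{j=-k}^{m}\E_t f_j(z_{t+j})=s_t,
\end{equation}
where the $f_j:\R^p\to\R^p$ are unknown Lipschitz functions. Taking
combinations of these equations at different dates always produces another
model that fits the data, as does cancelling a common lag polynomial. We call
such an operation a \emph{rational filter}. Our main result
(Theorem~\ref{thm:main}) is that nothing else does.
\begin{quote}
(ID)\quad Data on $\{z_t\}$ identify the equations \eqref{eq:model} up to a
rational filter, and no further.
\end{quote}
The competing model may have any finite number of leads and lags, any Lipschitz
functions, and any VARMA disturbances. Its agents may observe news or sunspots.
The substantive conditions concern only the process that generated the data.
This must be a Lipschitz recursive equilibrium with a persistent state about
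which the observables are sufficiently informative. It must also become linear
along some sequence of states, and satisfy a rank condition in that limit. If
attention is confined to piecewise affine models, with unknown regimes, these
last two requirements can be replaced by a smoothing condition.

Any two linear systems are related by a rational filter, which is why (NID)
holds. A nonlinear system typically involves more distinct functions than it
has equations, and this changes matters entirely. Its coefficients form a
\emph{rectangular} matrix polynomial, and a filter that does not lengthen the
model must cancel a zero of that polynomial. Square matrix polynomials always
have zeros, while rectangular ones generically have none. Under the same
conditions we obtain (Theorem~\ref{thm:zeros}):
\begin{quote}
(ID$'$)\quad Among models with at most $k$ lags and $m$ leads, the equations
\eqref{eq:model} are identified up to a constant matrix if and only if the true
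system has no zeros.
\end{quote}
When agents' information is the history of $z_t$, and the innovations to $s_t$
have unit covariance, the matrix is orthogonal. The restrictions that would
identify the shocks of an SVAR then identify a complete forward-looking model.
For $k,m\ge1$, one contemporaneous nonlinear term in one equation generically
suffices to remove all the zeros (Proposition~\ref{prop:generic}). More
generally, each zero adds exactly one dimension to the set of equations
consistent with the data.

The idea that nonlinearity aids identification is old. For static systems that
are nonlinear in known functions of the variables, Fisher (1966) and Brown
(1983) recognised that the crux is whether the model implies additional
equations of the same form. We settle the corresponding question for a dynamic
system with expectations and unknown functions: under our assumptions, an
equilibrium in $p$ variables cannot satisfy $p+1$ independent time-separable
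equations. Regime changes have been used to identify parametric macroeconomic
models by Magnusson and Mavroeidis (2014) and Mavroeidis (2021). Chen,
Chernozhukov, Lee and Newey (2014) identify an unknown function within an Euler
equation of given form. Recent work on nonseparable SVARs (Gouri\'eroux and
Lee, 2025; Virolainen, 2026) concerns shocks and impulse responses, rather than
equations involving expectations. The algebra that leads from (ID) to (ID$'$)
is due to Forney (1975), and the generic absence of zeros in rectangular
systems is familiar from Anderson and Deistler (2008). Our results do not
contain those of DM, who allow the lags to interact and require only local
Lipschitz continuity.

Section~\ref{sec:id} presents the identification results.
Section~\ref{sec:regime} verifies their hypotheses in regime-switching models.
Given a suitable solution, we do this for piecewise affine and for bounded
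nonlinearities of any size; we prove that such a solution exists when the
nonlinearity is sufficiently small. Section~\ref{sec:pc} treats a New Keynesian
model with a kinked Phillips curve, and Section~\ref{sec:wn} the case of
serially uncorrelated disturbances. Proofs are collected in the appendices.

\begin{notation}
$\ZZ_t$ is the $\sigma$-field generated by $\{z_u\}_{u\le t}$. Norms are
Euclidean, and $Dg$ is the Jacobian of $g$. `Lipschitz' always means globally
Lipschitz, and a \emph{bi-Lipschitz} map is a Lipschitz bijection with a
Lipschitz inverse. A function is \emph{piecewise affine} if it is continuous,
and affine on each of finitely many polyhedra covering its domain. A matrix is
\emph{stable} if its eigenvalues lie strictly inside the unit circle.
$\R(\lambda)$ is the field of real rational functions, and a \emph{Laurent
polynomial} is a polynomial in $\lambda$ and $\lambda^{-1}$.
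\end{notation}

\section{Observational equivalence and identification}\label{sec:id}

\subsection{The linear model: a brief review}

Agents' information is a filtration $\{\FF_t\}_{t\in\mathbb Z}$, and
$\E_t=\E[\,\cdot\mid\FF_t]$. We call a disturbance $\{s_t\}$ \emph{admissible}
if it is integrable and adapted, and
\begin{equation}\label{eq:adm}
\E_{t-q}[s_t-R_1s_{t-1}-\dots-R_rs_{t-r}]=c\qquad\text{for all }t,
\end{equation}
for some integers $q,r\ge0$, matrices $R_i$ and vector $c$. This allows any
VARMA process with martingale difference innovations, and any shocks that are
announced a bounded number of periods in advance. A \emph{solution} is an
integrable adapted process satisfying the model's equations.

The data solve the true equations, for some filtration and admissible
disturbance. A second set of equations is \emph{observationally equivalent} to
the first if, for some filtration and admissible disturbance, it has a solution
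with the same distribution as the data. Write $A(\lambda)=\sum_jA_j\lambda^j$.
The following formalises (NID), and is essentially folklore.

\begin{thm}\label{thm:linear}
Suppose that the data solve \eqref{eq:lin} with an admissible disturbance, and
$\det A(\lambda)\not\equiv0$. Then every linear model $\tilde A(\lambda)$ with
$\det\tilde A(\lambda)\not\equiv0$ is observationally equivalent to
$A(\lambda)$.
\end{thm}

\begin{rem}
Knowledge of the serial correlation removes only part of the problem. With
moving average disturbances of bounded order, Al-Sadoon and Zwiernik (2019,
Thm.~4.5) find that the equivalence classes have dimension at least $p^2(m+1)$.
Constant transformations of the equations account for only $p^2$ of these
dimensions.
\end{rem}

\subsection{The nonlinear model}

We now turn to \eqref{eq:model}. Variables may interact arbitrarily within a
date, but enter additively across dates. Euler equations derived from
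time-separable preferences often have this structure, once the terms dated $t$
have been collected on one side.

\begin{example}[nonlinear Phillips curve]\label{exa:pc}
Let $\pi_t$ denote inflation and $y_t$ the log of labour market tightness. A
hybrid version of the Phillips curve of Benigno and Eggertsson (2023) is
\begin{equation}\label{eq:pc}
\pi_t=\beta_f\E_t\pi_{t+1}+\beta_b\pi_{t-1}+\kappa y_t
+\kappa^+\max\{y_t,0\}+s_{2t}.
\end{equation}
If $s_{2t}$ is persistent, lagged variables are invalid as instruments. The
difficulty of learning $\beta_f$ is documented by Mavroeidis,
Plagborg-M{\o}ller and Stock (2014).
\end{example}

Some notation will shorten what follows. Let $\mathscr L$ be the vector space
of Lipschitz functions $\R^p\to\R$. We do not distinguish between functions
that differ by a constant, since this can be absorbed into $s_t$. An
\emph{expression} is a finite sum $\psi(\lambda)=\sum_j\psi_j\lambda^j$, with
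$j\in\mathbb Z$ and $\psi_j\in\mathscr L$. Its value at date $t$ is
\[
\psi[z]_t=\sum_j\psi_j(z_{t+j}),
\]
so multiplication by $\lambda$ advances time by one period. The model
\eqref{eq:model} is then $\E_tf[z]_t=s_t$, where $f=\sum_jf_j\lambda^j$ is a
column of $p$ expressions. Any finite column of expressions can be written as
$M(\lambda)\varphi$, where $\varphi$ lists linearly independent elements of
$\mathscr L$, and $M$ is a matrix of Laurent polynomials. Linear combinations
of expressions over $\R(\lambda)$ are understood as combinations of the rows of
$M$.

\begin{assPS}
The parameter space consists of all columns $\tilde f$ of $p$ expressions that
are linearly independent over $\R(\lambda)$. The data solve $\E_tf[z]_t=s_t$
for one such column $f$, and an admissible disturbance.
\end{assPS}

Independence says that no equation is redundant; in the linear case it is the
condition $\det A(\lambda)\not\equiv0$. The remaining assumptions restrict only
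the distribution of the data.

\begin{assDGP}
There is an $\R^n$-valued state $x_t$, with $\{(x_t,z_t)\}$ stationary and
integrable, and an integer $\ell\ge0$, such that
\begin{equation}\label{eq:ss}
z_{t-\ell}=H(x_t),\qquad x_{t+1}=\Phi(x_t)+B\eps_{t+1},
\end{equation}
where:
\begin{enumerate}[label=\upshape\arabic*.]
\item $H$ is Lipschitz and $\Phi:\R^n\to\R^n$ is bi-Lipschitz;
\item $\{\eps_t\}$ is i.i.d.\ and integrable, with a density and a nowhere
vanishing characteristic function, and $\{\eps_u\}_{u>t}$ is independent of
$\{(x_u,z_u)\}_{u\le t}$;
\item if $\Xi:\R^n\to\R$ is Lipschitz and $\E[\Xi(x_t)\mid\ZZ_t]=0$ a.s., then
$\Xi\equiv0$.
\end{enumerate}
\end{assDGP}

\begin{rem}
(i) With $\ell=0$, \eqref{eq:ss} is the usual form of the solution to a
nonlinear DSGE model (Schmitt-Groh\'e and Uribe, 2004). Allowing $\ell>0$ is a
convenience. The econometrician need not know the state, or its dimension.

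(ii) DGP.1 asks that no part of the state be forgotten in a single period. In a
linear model, it says that the transition matrix is nonsingular. It plays the
role of DM's surjectivity condition. Some persistence is indispensable, since
i.i.d.\ data are consistent with every $\tilde f$.

(iii) DGP.2 covers Gaussian and Student-$t$ shocks with a finite mean. DGP.3 is
a completeness condition. It holds if $x_t$ has support $\R^n$ and can be
recovered from the history of the observables, and this is how we verify it
below.
\end{rem}

It is helpful to index the economy by $a=\Phi(x_t)$, the predetermined part of
next period's state. Define
\[
h=H\circ\Phi^{-1},\qquad Z_j(a)=H(X_j(a))\quad(j\ge1),
\]
where $X_1(a)=a+B\eps_1$ and $X_{j+1}(a)=\Phi(X_j(a))+B\eps_{j+1}$. Thus $h(a)$
is the value of $z_{t-\ell}$, and the random vectors $Z_j(a)$ are the values
that follow it. We need either one of the next two conditions.

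\begin{assAL}
There are a sequence $\{a_\nu\}\subset\R^n$, matrices $L_j\in\R^{p\times n}$
and a surjection $\bar h:\R^p\to\R^p$ such that, for every $a\in\R^n$ and
$j\ge1$, as $\nu\to\infty$:
\begin{enumerate}[label=\upshape\arabic*.]
\item $h(a_\nu+a)\to\bar h(L_0a)$;
\item $Z_j(a_\nu+a)-Z_j(a_\nu)\to L_ja$ in probability; and
\item $[L_0\tr,L_j\tr]$ has rank $2p$.
\end{enumerate}
\end{assAL}

\begin{assSM}
There is a $p$-dimensional subspace $\mathcal U\subset\R^n$ such that
$h:\mathcal U\to\R^p$ is bi-Lipschitz, and $a\mapsto\E\,\psi(Z_j(a))$ is
continuously differentiable on $\mathcal U$ for every piecewise affine
$\psi:\R^p\to\R$ and $j\ge1$.
\end{assSM}

\begin{rem}\label{rem:ALSM}
(i) AL (`asymptotic linearity') typically holds because a large enough impulse
carries the economy into a regime where the model is linear, and keeps it there
for a long time. Only one such sequence of states is needed. The rank condition
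requires $n\ge2p$, so the dynamics must be at least of second order, as they
are with a lag of every variable and AR(1) disturbances.

(ii) SM (`smoothing') says that taking expectations removes kinks. Its second
part holds automatically when $\mathcal U$ lies in the range of $B$
(Lemma~\ref{lem:conv}). It does not require asymptotic linearity.
\end{rem}

We can now state the main result, which is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Suppose that PS and DGP hold, and let $\tilde f$ lie in the parameter space.
Suppose also that either
\begin{enumerate}[label=\upshape(\alph*)]
\item AL holds; or
\item SM holds, and the functions in $f$ and $\tilde f$ are piecewise affine.
\end{enumerate}
Then $\tilde f$ is observationally equivalent to $f$ if and only if
\begin{equation}\label{eq:V}
\tilde f(\lambda)=V(\lambda)f(\lambda)
\end{equation}
for a nonsingular $p\times p$ matrix $V$ with entries in $\R(\lambda)$.
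\end{thm}

\begin{rem}\label{rem:main}
(i) Nothing is assumed about the decision rule of the competing model, the
determinacy of its equilibrium, or the independence of its shocks over time. In
case (b) its regimes need not be those of $f$. Admitting fewer disturbance
processes could only shrink the identified set, so \eqref{eq:V} would remain
necessary.

(ii) Since $V$ is invertible, the functions appearing in $\tilde f$ and in $f$
span the same subspace of $\mathscr L$. Thus the shape of the nonlinearity, and
the location of any kinks, are identified without any bound on the leads or
lags. In particular, no linear model with rational expectations and admissible
disturbances can mimic a nonlinear one that satisfies our assumptions.

(iii) AL.3 cannot simply be dropped. If $z_t$ is a Gaussian AR(1) with a
nonzero root, then DGP and AL.1--2 hold. Yet
$\beta(z_t)-\E[\beta(z_t)\mid z_{t-1}]$ is a martingale difference for every
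$\beta\in\mathscr L$, and so defines an equivalent model. The condition on the
characteristic function is also needed. If it vanished at $\omega$, then
$\cos(\omega z_t)$ would be a martingale difference in any scalar linear
autoregression with innovation $\eps_t$.

(iv) Some separability across dates is essential. Without it, an invertible
decision rule could be solved for $s_t$ in terms of current and lagged
observables, giving an equivalent model with no expectations at all.

(v) The theorem concerns the population distribution of uncensored data. The
proof in case (a) evaluates an identity at remote states, and we make no claim
about the strength of identification in finite samples.
\end{rem}

\subsection{Zeros, and identification up to a constant matrix}

Any model can be lengthened by adding to it leads or lags of its own equations.
So we now fix $k,m\ge0$, put $K=k+m$, and suppose that $f$ has at most $k$ lags
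and $m$ leads. Write
\[
\lambda^kf(\lambda)=M(\lambda)\varphi,
\]
where $\varphi$ lists $N$ linearly independent functions, and $M$ is a
$p\times N$ polynomial matrix of degree at most $K$. Let $\{\mu_i\}$ be the
nonzero $p\times p$ minors of $M$. The \emph{number of zeros} of $f$ is
\begin{equation}\label{eq:d}
d=\deg\gcd\{\mu_i\}+\bigl(pK-\max_i\deg\mu_i\bigr).
\end{equation}
The first term counts the complex numbers at which $M$ loses rank, with
multiplicity. The second counts zeros at infinity. Thus $d=0$ if and only if
there is no nonzero $v\in\mathbb C^p$ that makes any of the functions
\begin{equation}\label{eq:zerofree}
v\tr f_{-k}(\cdot),\qquad v\tr f_m(\cdot),\qquad
v\tr\textstyle\sum_j\lambda^jf_j(\cdot)\quad(\lambda\in\mathbb C\setminus\{0\})
\end{equation}
constant. A linear model has a single minor, and so attains the largest
possible value, $d=pK$.

Call a model \emph{normalised} if $\FF_t=\ZZ_t$, $\E s_t=0$, and
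$s_t-\E_{t-1}s_t$ has covariance matrix $I_p$.

\begin{thm}\label{thm:zeros}
Maintain the assumptions of Theorem~\ref{thm:main}, considering only piecewise
affine models in case {\upshape(b)}.
\begin{enumerate}
\item There is a real vector space $\mathscr E$ of expressions, of dimension
$p+d$, such that a model with at most $k$ lags and $m$ leads is observationally
equivalent to $f$ if and only if its rows lie in $\mathscr E$.
\item All of these equivalent models have the form $Vf$, with $V$ constant, if
and only if $d=0$. If $d=0$ and the true model is normalised, then the
normalised ones are exactly
\[
\tilde f_j=Qf_j\quad(-k\le j\le m),\qquad \tilde s_t=Qs_t,
\]
where $Q$ ranges over the orthogonal matrices.
\item If $d=0$, then the first and last dates appearing in any equivalent
model, of whatever order, are at least $K$ periods apart. Equality holds only
for the models $\lambda^iVf$, with $i\in\mathbb Z$ and $V$ constant.
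\end{enumerate}
\end{thm}

Very little nonlinearity is needed to obtain $d=0$.

\begin{prop}\label{prop:generic}
\begin{enumerate}
\item If $K\ge1$ and $N\ge p+1$, then $d=0$ for Lebesgue-almost every value of
the coefficients of $M$.
\item Let $k,m\ge1$, and let $f$ be obtained from the linear model
\eqref{eq:lin} by adding one non-affine Lipschitz function of $z_t$ to its
first equation. Then $d=0$ for Lebesgue-almost every $(A_{-k},\dots,A_m)$.
\end{enumerate}
\end{prop}

\begin{rem}
(i) Zeros have a simple meaning. A real zero $\lambda_0\ne0$ says that some
combination of the equations contains the factor $\lambda-\lambda_0$. If
$|\lambda_0|>1$, that combination can be solved forward to eliminate a lead. If
$|\lambda_0|<1$, the factor can be transferred to the disturbance, as in the
common factor analysis of Sargan (1980). A zero at infinity arises when some
combination of the equations has a lead to spare, so that its expected future
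value can be added to the others. A zero at the origin is the counterpart for
lags.

(ii) Part (iii) of the theorem shows that a model without zeros is the shortest
one that fits the data. Thus $K$ is identified as the minimal length. Its
division into leads and lags is not, and must be supplied by a timing
assumption such as $m=1$.

(iii) Suppose that $d=0$, the model is normalised, and one equation is a policy
rule. An external instrument for the policy shock determines one row of $Q$.
The other $p-1$ equations and their disturbances are then known up to a
rotation among themselves, which does not alter their solutions. Provided that
these equations are invariant to policy, the set of equilibria under any other
rule is identified. In linear models, such counterfactuals are obtained from
responses to policy news at many horizons (McKay and Wolf, 2023), or from
further restrictions on the equations (Beraja, 2023; see also Ker\"anen, 2026).
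\end{rem}

\section{Regime-switching models}\label{sec:regime}

We next give conditions on the model, and its solution, under which the
assumptions of Section~\ref{sec:id} hold. Throughout this section, $\eps_t$ is
$p$-dimensional, i.i.d.\ and integrable, with a density, support $\R^p$, and a
nowhere vanishing characteristic function. Proofs are in
Appendix~\ref{app:regime}.

\subsection{Piecewise affine models}

When the $f_j$ are piecewise affine, \eqref{eq:model} is a forward-looking
version of DM's endogenous regime-switching SVAR. Its solution is generally not
piecewise affine, because agents weigh the probabilities of future regimes.
Fortunately, we need only that the solution be invertible.

\begin{prop}\label{prop:invertible}
Let $k\ge1$, and let $\{z_t\}$ be a stationary, integrable solution of
\eqref{eq:model} that is a function of current and past shocks. Then DGP and SM
hold in each of the following cases.
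\begin{enumerate}[label=\upshape(\alph*)]
\item $s_t=Rs_{t-1}+\eps_t$ with $R$ nonsingular, and
$z_t=g(z_{t-1},\dots,z_{t-k},s_t)$. The function $g$ is Lipschitz, and is
bi-Lipschitz in each of its last two arguments, uniformly in the remaining
ones.
\item $s_t=\eps_t$, $f_{-k}$ is bi-Lipschitz, and
$z_t=g(z_{t-1},\dots,z_{t-k+1},w_t)$ for $w_t=\eps_t-f_{-k}(z_{t-k})$. The
function $g$ is Lipschitz, and is bi-Lipschitz in its last argument, uniformly
in the remaining ones.
\end{enumerate}
\end{prop}

Theorem~\ref{thm:main}(b) therefore applies to such solutions however many
regimes there are, and however much they differ.

\subsection{Models with a linear regime}

To verify AL, and to allow more general lags and disturbances, we compare the
model with a linear benchmark. Suppose that \eqref{eq:model} has been written
as
\begin{equation}\label{eq:state}
\sum_{j=0}^m\E_tf_j(z_{t+j})=Cx_t,\qquad x_{t+1}=Tx_t+b(z_t)+B\eps_{t+1},
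\end{equation}
where $Cx_t=s_t-\sum_{j<0}f_j(z_{t+j})$, and agents observe current and past
shocks. This is possible whenever $s_t$ is a VARMA process driven by $\eps_t$:
one stacks its state with the partial sums of the lagged terms. Decompose
\[
f_j(z)=A_jz+\eta_j(z)\quad(0\le j\le m),\qquad b(z)=\Gamma z+\eta_b(z),
\]
and let $\eta$ stack $\eta_0,\dots,\eta_m,\eta_b$, with Lipschitz constant
$\delta$. The benchmark is the model with $\eta=0$.

\begin{assLIN}
There is a matrix $H_0$ such that $\sum_{j=0}^mA_jH_0\Phi_0^j=C$, where
$\Phi_0=T+\Gamma H_0$, and:
\begin{enumerate}[label=\upshape\arabic*.]
\item $\Phi_0$ is stable, and $\det W(\lambda)\ne0$ for $|\lambda|\le1$, where
\[
W(\lambda)=\sum_{j=0}^mA_j\lambda^j+U(\lambda)\Gamma,\qquad
U(\lambda)=\sum_{0\le i<j\le m}A_jH_0\Phi_0^{j-1-i}\lambda^i;
\]
\item $\Phi_0$ is nonsingular, and $[B,\Phi_0B,\dots,\Phi_0^{n-1}B]$ has rank
$n$;
\item $H_0B$ is nonsingular, and $[I-B(H_0B)^{-1}H_0]\Phi_0$ is stable.
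\end{enumerate}
\end{assLIN}

The first condition says that the benchmark is determinate, with solution
$z_t=H_0x_t$. The second is the linear form of our persistence and support
requirements. The third is the invertibility condition of Fern\'andez-Villaverde,
Rubio-Ram\'irez, Sargent and Watson (2007). The next assumption describes a
`normal regime' in which the benchmark applies.

\begin{assNR}
There is a $\xi\in\ker H_0$ such that, with $\xi_j=H_0\Phi_0^j\xi$:
\begin{enumerate}[label=\upshape\arabic*.]
\item $\eta(\nu\xi_j+z)\to0$ as $\nu\to\infty$, for all $z\in\R^p$ and $j\ge1$,
and $\sup_{\nu,j\ge1}\norm{\eta(\nu\xi_j)}<\infty$;
\item $[H_0\tr,(H_0\Phi_0^j)\tr]$ has rank $2p$ for all $j\ge1$.
\end{enumerate}
\end{assNR}

In a threshold model, where $\eta$ vanishes on a half-space
$\{e_1\tr z\le\tau\}$, NR.1 holds if $e_1\tr\xi_j<0$ for all $j\ge1$. The same
is true if a kink in the threshold variable is smoothed by a Gaussian kernel, in
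the manner proposed by DM. If $\eta$ vanishes at infinity, so that the model is
an arbitrary Lipschitz one on a compact set and is extrapolated linearly, then
NR.1 follows from NR.2 for any nonzero $\xi\in\ker H_0$.

\begin{prop}\label{prop:exist}
Suppose that LIN holds. There is a $\bar\delta>0$, depending only on the
benchmark, such that whenever $\delta\le\bar\delta$:
\begin{enumerate}
\item \eqref{eq:state} has a stationary solution $z_t=H(x_t)$ that satisfies
DGP, and for which $x_t$ is $\ZZ_t$-measurable;
\item if $\eta$ is piecewise affine, this solution satisfies SM;
\item if NR holds, this solution satisfies AL.
\end{enumerate}
Moreover, with no restriction on $\delta$:
\begin{enumerate}[resume]
\item if NR holds and $\eta$ is bounded, then AL holds for every decision rule
$z_t=H(x_t)$ that satisfies DGP.1 and solves \eqref{eq:state}, with
$\sup_t\E\norm{x_t}<\infty$, from every initial state.
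\end{enumerate}
\end{prop}

\begin{example}[one lead, one lag and AR(1) disturbances]\label{exa:canon}
Let $k=m=1$, $f_{-1}(z)=A_{-1}z$ and $s_t=Rs_{t-1}+\eps_t$, where $A_{-1}$ and
$R$ are nonsingular and $R$ is stable. Take $x_t=(z_{t-1},s_t)$. Suppose that
the benchmark satisfies LIN.1, with solution $z_t=\Pi z_{t-1}+Gs_t$, and that
$G$ is nonsingular. Then
\[
H_0=[\Pi,G],\qquad
\Phi_0=\begin{bmatrix}\Pi&G\\0&R\end{bmatrix},\qquad
B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
Since $(A_0+A_1\Pi)\Pi=-A_{-1}$, the matrix $\Pi$ is nonsingular, and LIN.2
follows. The last matrix in LIN.3 equals $JH_0$, where $J$ stacks $I$ and
$-G^{-1}\Pi$. As $H_0J=0$, it is nilpotent. So LIN holds.

Let $\Theta_j=H_0\Phi_0^jB$ be the benchmark's impulse responses. Because
$\Phi_0$ maps $\ker H_0$ onto the range of $B$, NR.2 says that every $\Theta_j$
is nonsingular. In a threshold model, NR.1 holds if some combination of shocks
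lowers the threshold variable at every horizon.

These conditions hold together with $d=0$ on a set of positive measure. Start
from $A_0=I$ and $A_{\pm1}=-\alpha I$, with $\alpha>0$ small, and a diagonal
$R$ with entries in $(0,1)$, of which $R_{11}$ is strictly the largest. Then
each $\Theta_j$ is diagonal with positive entries, and $R_{11}$ is a simple
dominant eigenvalue $\rho_*$ of $\Phi_0$. Near this point, the solution is
analytic in $(A_{-1},A_0,A_1,R)$, and $\rho_*^{-j}e_1\tr\Theta_je_1$ converges
uniformly to a positive limit. Hence $e_1\tr\Theta_je_1>0$ for all $j$
throughout a neighbourhood, and all the $\Theta_j$ are nonsingular at almost
every point of it. Now add $\delta\max\{z_{1t},0\}$ to the first equation. By
Propositions~\ref{prop:generic} and~\ref{prop:exist}, for almost every such
point and all small $\delta>0$, this one kink identifies the entire system up
to a constant matrix, among all Lipschitz models with one lead and one lag.
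\end{example}

\section{Application: a forward-looking Phillips curve}\label{sec:pc}

Theoretical models are sparse, so their zeros must be counted and not presumed
absent. We close Example~\ref{exa:pc} with a demand equation and an interest
rate rule,
\begin{align}
y_t&=\gamma_f\E_ty_{t+1}+\gamma_by_{t-1}-\sigma(i_t-\E_t\pi_{t+1})+s_{1t},
\label{eq:is}\\
i_t&=\rho i_{t-1}+\phi\pi_t+s_{3t}.\label{eq:tr}
\end{align}
The econometrician observes $z_t=(y_t,\pi_t,i_t)$, and has neither data on
expectations nor an external instrument. With AR(1) disturbances, the model has
the form of Example~\ref{exa:canon}, so Section~\ref{sec:regime} supplies
conditions under which Theorem~\ref{thm:main} applies.

\begin{prop}\label{prop:nk}
Suppose that the data come from \eqref{eq:pc}, \eqref{eq:is} and \eqref{eq:tr},
and maintain the assumptions of Theorem~\ref{thm:zeros}. Let
$\gamma_f,\gamma_b,\sigma,\beta_f,\beta_b,\kappa^+,\rho,\phi$ be nonzero, and
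$\gamma_f(\rho+\phi)^2+\gamma_b\ne\rho+\phi$. Then $d=1$ for $k=m=1$. In any
equivalent model with at most one lead and one lag, an equation that omits the
interest rate must be a multiple of \eqref{eq:pc}.
\end{prop}

\begin{proof}
For $\varphi=(y,\pi,i,\max\{y,0\})$, we have
\[
M(\lambda)=\begin{bmatrix}
\lambda-\gamma_f\lambda^2-\gamma_b&-\sigma\lambda^2&\sigma\lambda&0\\
-\kappa\lambda&\lambda-\beta_f\lambda^2-\beta_b&0&-\kappa^+\lambda\\
0&-\phi\lambda&\lambda-\rho&0
\end{bmatrix}.
\]
Clearly $M(0)$ has rank 3. Suppose $v\tr M(\lambda)=0$, with $v\ne0$ and
$\lambda\ne0$. The last column gives $v_2=0$, and then $v_1\ne0$ because the
third row is nonzero. The first column gives
$\gamma_f\lambda^2+\gamma_b=\lambda$, and the middle two give
$\lambda=\rho+\phi$, which we have excluded. So the minors are coprime. Their
degrees are at most 5, and that of the first three columns has leading term
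$\gamma_f\beta_f\lambda^5$. Hence $d=6-5=1$.

By Theorem~\ref{thm:zeros}, $\mathscr E$ is therefore spanned by the three
equations and the lead of \eqref{eq:tr}. In a combination of these with weights
$c_1,\dots,c_4$, the interest rate has coefficient
$c_1\sigma+(c_3+c_4\lambda)(1-\rho\lambda^{-1})$. This vanishes identically
only if $c_1=c_3=c_4=0$.
\end{proof}

Thus $\beta_f$, $\beta_b$, both slopes and the position of the kink are
identified, if one knows only the lead and lag orders and that the interest
rate is absent from the Phillips curve. If $\kappa^+=0$, the same knowledge is
useless: by Theorem~\ref{thm:linear}, any other linear model fits equally well.
One kink reduces the number of zeros from six to one.

\section{Serially uncorrelated disturbances}\label{sec:wn}

Finally, suppose that the disturbances are known to be serially uncorrelated,
as they are in an SVAR. Then the shocks are identified even if the equations
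have zeros, and even if the number of leads is unknown.

\begin{prop}\label{prop:wn}
In the setting of Proposition~\ref{prop:invertible}{\upshape(b)}, let
$\FF_t=\ZZ_t$, $\E\eps_t=0$ and $\E\eps_t\eps_t\tr=I_p$. Let $\tilde f$ be a
model of any order for which $\tilde s_t=\E[\tilde f[z]_t\mid\ZZ_t]$ is a
$\{\ZZ_t\}$-martingale difference sequence with covariance matrix $I_p$. If AL
holds, or if $f$ and $\tilde f$ are piecewise affine, then $\tilde s_t=Q\eps_t$
for an orthogonal matrix $Q$.
\end{prop}

For these time-separable models, DM's conclusion about the shocks therefore
survives the introduction of rational expectations. It also holds against
competitors whose shocks are merely martingale differences.

\appendix

\section{Proofs of the identification results}\label{app:main}

\subsection{Reformulation of the problem}

Let $\Aa$ be the set of expressions $\psi$ for which there are an integer $q$
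and a constant $c$ such that
\[
\E[\psi[z]_t\mid\ZZ_{t-q}]=c\quad\text{a.s., for all }t.
\]
This set depends only on the distribution of the data. If the display holds for
one $q$, then it holds for all larger $q$. Hence $\Aa$ is closed under addition,
and under multiplication by Laurent polynomials.

\begin{lem}\label{lem:ref}
A column $\tilde f$ of $p$ expressions has a solution distributed as the data,
for some filtration and admissible disturbance, if and only if the rows of
$\alpha\tilde f$ lie in $\Aa$ for some nonzero scalar Laurent polynomial
$\alpha$.
\end{lem}

\begin{proof}
Suppose there is such a solution, and take $q\ge r$ in \eqref{eq:adm}, as we
may. For $0\le i\le r$ we have $\ZZ_{t-q}\subset\FF_{t-i}$, and so
\begin{equation}\label{eq:lie}
\E[\tilde s_{t-i}\mid\ZZ_{t-q}]=\E[\tilde f[z]_{t-i}\mid\ZZ_{t-q}].
\end{equation}
Thus the rows of $R(\lambda)\tilde f$ lie in $\Aa$, where
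$R(\lambda)=I-\sum_iR_i\lambda^{-i}$. Multiplying by the adjugate of $R$ gives
the claim with $\alpha=\det R$. This is nonzero, since it tends to one as
$\lambda\to\infty$.

Conversely, after multiplying by a monomial we may suppose that
$\alpha=1-\sum_{i=1}^r\alpha_i\lambda^{-i}$. Take $\FF_t=\ZZ_t$ and
$\tilde s_t=\E[\tilde f[z]_t\mid\ZZ_t]$. By \eqref{eq:lie}, condition
\eqref{eq:adm} holds with $R_i=\alpha_iI$ and $q$ large.
\end{proof}

In case (b) of Theorem~\ref{thm:main}, we henceforth restrict $\Aa$ to
expressions with piecewise affine coefficients. This preserves its closure
properties. In both cases, define the vector space
\[
\Aa_0=\{\psi_0:\ \psi\in\Aa,\ \psi_j=0\text{ for all }j<0\}\subset\mathscr L.
\]
It contains every function that is attached to the earliest date of some
expression in $\Aa$. Our results rest on the following bound.

\begin{thm}\label{thm:rank}
Suppose that DGP holds, together with AL in case {\upshape(a)} or SM in case
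{\upshape(b)}. Then $\dim\Aa_0\le p$, and any $p+1$ elements of $\Aa$ are
linearly dependent over $\R(\lambda)$.
\end{thm}

\subsection{Preliminaries}

Define the transition operator $(P\Xi)(x)=\E\,\Xi(\Phi(x)+B\eps_1)$. It maps
Lipschitz functions on $\R^n$ to Lipschitz functions.

\begin{lem}\label{lem:conv}
Suppose that DGP.1--2 hold, and let $\Xi:\R^n\to\R$ be Lipschitz. Then:
\begin{enumerate}
\item $e\mapsto\E\,\Xi(Be+B\eps_1)$ is continuously differentiable; and
\item if $P\Xi\equiv c$, then $\Xi\equiv c$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The function $e\mapsto\Xi(Be)$ has a bounded weak gradient. The weak
gradient of its expectation is the convolution of this with an integrable
function, and is therefore continuous.

(ii) Fix $a$, and let $u(e)=\Xi(a+Be)$. As $\Phi$ is onto,
$\E\,u(e+\eps_1)=c$ for all $e$. For each $e'$, the bounded continuous function
$u(\cdot+e')-u(\cdot)$ thus integrates to zero against every translate of the
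density of $\eps_1$. By Wiener's theorem (Rudin, 1991, Ch.~9), the translates
of an integrable function whose Fourier transform has no zeros span a dense
subspace of $L^1$. Hence $u(\cdot+e')=u(\cdot)$ for all $e'$. So $u\equiv c$,
and in particular $\Xi(a)=c$.
\end{proof}

Applying part (i) to $\Xi=P^{j-1}(\psi\circ H)$ proves the claim in
Remark~\ref{rem:ALSM}(ii). We shall also use the following part of the Main
Theorem of Forney (1975).

\begin{lem}\label{lem:forney}
Every $p$-dimensional subspace of $\R(\lambda)^N$ is spanned by the rows of a
$p\times N$ polynomial matrix $M^*$, with row degrees $n_1,\dots,n_p$, such
that:
\begin{enumerate}
\item the $p\times p$ minors of $M^*$ are coprime, and their greatest degree is
$\sum_in_i$;
\item if $u$ is a rational row vector and $uM^*$ is polynomial, then $u$ is
polynomial, and $\deg(uM^*)=\max_i(\deg u_i+n_i)$.
\end{enumerate}
\end{lem}

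\subsection{Proof of Theorem~\ref{thm:rank}}

The proof has four steps. In the first three,
$\psi=\sum_{j=0}^J\psi_j\lambda^j$ is an element of $\Aa$.

\subsubsection*{(i) Claim: the moment restriction holds at every state.}

We show that for some constant $c$,
\begin{equation}\label{eq:identity}
\psi_0(h(a))+\sum_{j=1}^J\E\,\psi_j(Z_j(a))=c\qquad\text{for all }a\in\R^n.
\end{equation}
Let $\Xi=\sum_{j=0}^JP^j(\psi_j\circ H)$, which is Lipschitz. Since
$\psi[z]_{t-\ell}=\sum_j\psi_j(H(x_{t+j}))$, DGP.2 gives, for large $q$,
\[
c=\E[\psi[z]_{t-\ell}\mid\ZZ_{t-q}]=\E[(P^q\Xi)(x_{t-q})\mid\ZZ_{t-q}].
\]
By DGP.3, $P^q\Xi\equiv c$. Applying Lemma~\ref{lem:conv}(ii) $q$ times yields
$\Xi\equiv c$. Evaluating this at $\Phi^{-1}(a)$ gives \eqref{eq:identity}.

\subsubsection*{(ii) Claim: $\dim\Aa_0\le p$ in case (a).}

For $1\le j\le J$ and $w\in\R^p$, let
\[
\gamma_{j\nu}(w)=\E[\psi_j(Z_j(a_\nu)+w)-\psi_j(Z_j(a_\nu))].
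\]
These functions vanish at zero and share a Lipschitz constant. By the
Arzel\`a--Ascoli theorem, we may pass to a subsequence along which each
converges pointwise to some $\gamma_j$. Because $H$ and $\Phi$ are Lipschitz,
$Z_j(a_\nu+a)-Z_j(a_\nu)$ is bounded uniformly in $\nu$ and in the shocks. So
the convergence in AL.2 holds in $L^1$, and
\[
\E[\psi_j(Z_j(a_\nu+a))-\psi_j(Z_j(a_\nu))]\to\gamma_j(L_ja).
\]
Subtract \eqref{eq:identity} at $a_\nu$ from \eqref{eq:identity} at $a_\nu+a$,
and let $\nu\to\infty$. With
$\gamma_0(w)=\psi_0(\bar h(w))-\psi_0(\bar h(0))$, we obtain
\begin{equation}\label{eq:ridge}
\gamma_0(L_0a)+\sum_{j=1}^J\gamma_j(L_ja)=0\qquad\text{for all }a\in\R^n.
\end{equation}
Here $\gamma_0$ is Lipschitz, because the other terms are and $L_0$ is onto.

We now use the differencing argument familiar from the Darmois--Skitovich
theorem (cf.\ Ghurye and Olkin, 1962). Write $\Delta_wg=g(\cdot+w)-g$. Given
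any $w_1,\dots,w_J\in\R^p$, AL.3 provides $u_j\in\R^n$ with $L_0u_j=w_j$ and
$L_ju_j=0$. The operator $\Delta_{u_j}$ annihilates the $j$th term of the sum
in \eqref{eq:ridge}. Applying all $J$ of these commuting operators leaves
\[
\Delta_{w_1}\cdots\Delta_{w_J}\gamma_0=0.
\]
A continuous function with this property is a polynomial, and a Lipschitz
polynomial is affine. Hence $\psi_0\circ\bar h$ is affine.

The slope of $\psi_0\circ\bar h$ depends linearly on $\psi_0$. If it is zero,
then $\psi_0$ is constant, because $\bar h$ is onto. We have thus embedded
$\Aa_0$ linearly in $\R^p$.

\subsubsection*{(iii) Claim: $\dim\Aa_0\le p$ in case (b).}

Identify $\mathcal U$ with $\R^p$, and let $u$ be the restriction of
$\psi_0\circ h$ to $\mathcal U$. By \eqref{eq:identity} and SM, $u$ is
continuously differentiable. The restriction of $h$ is bi-Lipschitz. It is
therefore differentiable almost everywhere, the singular values of its Jacobian
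are bounded away from zero, and preimages of null sets are null. So
$Du(a)=D\psi_0(h(a))\,Dh(a)$ for almost every $a\in\mathcal U$.

Off a null set, $D\psi_0$ takes only finitely many values. Hence there is a
$c_0>0$ such that
\[
\norm{Du(a)}\in\{0\}\cup[c_0,\infty)
\]
almost everywhere, and so everywhere, by continuity. Since $\mathcal U$ is
connected, $Du(0)=0$ implies that $Du\equiv0$, and hence that $\psi_0$ is
constant. Thus $\psi_0\mapsto Du(0)$ embeds $\Aa_0$ linearly in $\R^p$.

\subsubsection*{(iv) Conclusion.}

Suppose that $p+1$ elements of $\Aa$ were independent over $\R(\lambda)$. After
multiplying by a power of $\lambda$, we can write them as $S(\lambda)\varphi$,
where $S$ is a polynomial matrix with $p+1$ rows and a nonzero minor of order
$p+1$. The entries of $S(0)\varphi$ lie in $\Aa_0$, so $v\tr S(0)=0$ for some
real $v\ne0$. Choose $i$ with $v_i\ne0$, and replace the $i$th row of $S$ by
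$\lambda^{-1}v\tr S(\lambda)$. The new matrix is polynomial, its rows again
represent elements of $\Aa$, and every minor of order $p+1$ has been multiplied
by $v_i/\lambda$. This step can be repeated indefinitely. So a nonzero
polynomial is divisible by every power of $\lambda$, which is impossible.\qed

\subsection{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:main}}

By Lemma~\ref{lem:ref}, the rows of $\alpha f$ lie in $\Aa$ for some
$\alpha\ne0$. If $\tilde f=Vf$, and $\alpha'$ is a common denominator of the
entries of $V$, then the rows of $\alpha\alpha'\tilde f=(\alpha'V)(\alpha f)$
also lie in $\Aa$. So $\tilde f$ is observationally equivalent to $f$, by the
same lemma. This argument uses only PS. Taking $V=\tilde AA^{-1}$ proves
Theorem~\ref{thm:linear}.

Conversely, if $\tilde f$ is observationally equivalent to $f$, then the rows
of $\tilde\alpha\tilde f$ lie in $\Aa$ for some $\tilde\alpha\ne0$. By
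Theorem~\ref{thm:rank}, each of them is linearly dependent with the $p$ rows of
$\alpha f$. The latter are independent, so $\tilde f=Vf$ for a rational $V$.
This matrix is nonsingular because the rows of $\tilde f$ are independent.\qed

\subsection{Proof of Theorem~\ref{thm:zeros}}

(i) Let $\mathscr E$ consist of those expressions, with at most $k$ lags and
$m$ leads, that are combinations over $\R(\lambda)$ of the rows of $f$. By
Theorem~\ref{thm:main}, we need only find its dimension. Multiplication by
$\lambda^k$ identifies $\mathscr E$ with the polynomial vectors of degree at
most $K$ in the rational row space of $M$.

Let $M^*$ be the basis of this space given by Lemma~\ref{lem:forney}. Then
$M=SM^*$ for a nonsingular polynomial matrix $S$. Every column of $S$ is
nonzero, so $n_i\le K$ for all $i$. The minors of $M$ are those of $M^*$
multiplied by $\det S$. Their greatest common divisor is therefore $\det S$,
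and their greatest degree is $\deg\det S+\sum_in_i$. Hence $d=pK-\sum_in_i$. On
the other hand, $uM^*$ is a polynomial of degree at most $K$ if and only if
each $u_i$ is a polynomial of degree at most $K-n_i$. Thus
\[
\dim\mathscr E=\sum_{i=1}^p(K-n_i+1)=p+d.
\]

(ii) If $d=0$, the rows of $f$ are a basis of $\mathscr E$. If $d>0$, choose
$\psi\in\mathscr E$ outside their real span, and add $\tau\psi$ to the first
row. The rows remain independent over $\R(\lambda)$ for all but at most one
$\tau\in\R$, and for $\tau\ne0$ the result is not a constant transformation of
$f$. Finally, if $\tilde f=Vf$ with $V$ constant, and both models are
normalised, then $\tilde s_t=Vs_t$ and so $VV\tr=I_p$. Conversely, every
orthogonal $V$ yields a normalised model.

(iii) If $d=0$, then every $n_i=K$, so $S$ is constant and we may take $M^*=M$.
Given an equivalent model, multiply it by a power of $\lambda$ so that its
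coefficient matrix $\tilde M$ is polynomial, with $\tilde M(0)\ne0$. By
Theorem~\ref{thm:main} and Lemma~\ref{lem:forney}(ii), $\tilde M=VM$ with $V$
polynomial, and $\deg\tilde M=K+\deg V$.\qed

\subsection{Proof of Proposition~\ref{prop:generic}}

(i) Regard the minors formed from columns $1,\dots,p$ and from columns
$2,\dots,p+1$ as polynomials of formal degree $pK$. Their resultant is a
polynomial in the coefficients of $M$. Where it is nonzero, they have no common
root and one of them has degree $pK$, so that $d=0$. It is nonzero when
$M_{ii}=1$, $M_{i,i+1}=\lambda^K$ and all other entries vanish, since the two
minors are then $1$ and $\lambda^{pK}$. It is therefore nonzero almost
everywhere. The argument applies to any polynomial matrix with more columns
than rows.

(ii) Almost everywhere, $A_{-k}$ and $A_m$ are nonsingular, which disposes of
the first two functions in \eqref{eq:zerofree}. The third is constant only if
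$v_1=0$ and $v\tr A(\lambda)=0$. If $p=1$, this forces $v=0$. Otherwise it
requires the last $p-1$ rows of $A(\lambda)$ to be dependent. By the argument
for (i), for almost every value of the coefficients this happens at no
$\lambda\ne0$.\qed

\section{Proofs for regime-switching models}\label{app:regime}

\subsection{Proof of Proposition~\ref{prop:invertible}}

In both cases, $z_t$ is a continuous surjective function of $\eps_t$ given the
past. So any finite stretch of the observables has full support. Let $B$ insert
$\eps_t$ into the last block of the state, and let $\mathcal U$ be its range.

In case (a), take $x_t=(z_{t-1},\dots,z_{t-k},s_t)$ and $H(x_t)=z_{t-k}$. Then
\[
\Phi(x_t)=(g(x_t),z_{t-1},\dots,z_{t-k+1},Rs_t).
\]
This is bi-Lipschitz: from its value we recover $s_t$, and then $z_{t-k}$ by
inverting $g$ in that argument. On $\mathcal U$, $h(0,\dots,0,Rs)$ is the
unique $z$ such that $g(0,\dots,0,z,s)=0$. Since $g$ is uniformly bi-Lipschitz
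in both $z$ and $s$, this correspondence is bi-Lipschitz.

In case (b), take $x_t=(z_{t-1},\dots,z_{t-k+1},w_t)$ and $H(x_t)=z_{t-k+1}$.
The map from $x_t$ to $(z_t,\dots,z_{t-k+1})$ is bi-Lipschitz, and $\Phi$ is
obtained by then applying $-f_{-k}$ to the last block. So $\Phi$ is
bi-Lipschitz, as is $w\mapsto h(0,\dots,0,w)=f_{-k}^{-1}(-w)$.

In each case, $x_t$ is a continuous surjective function of finitely many
current and past observables, which gives DGP.3. The differentiability required
by SM follows from Lemma~\ref{lem:conv}(i).\qed

\subsection{Proof of Proposition~\ref{prop:exist}}

Call a map \emph{nearly linear} if it differs from a linear map, determined by
the benchmark, by a map with Lipschitz constant $O(\delta)$. This property is
preserved by composition. For small $\delta$, the contraction mapping theorem
shows that a nearly linear map is onto if its linear part is, and has a nearly
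linear inverse if its linear part is invertible.

\subsubsection*{A fixed point formulation.}

Choose $\theta\in(0,1)$ such that $\det W(\lambda)\ne0$ for
$|\lambda|\le1/\theta$. Consider sequences $y=\{y_t\}_{t\ge0}$, with $y_t$ a
function of $(\eps_1,\dots,\eps_t)$. Those for which
$\norm{y}_\theta=\sum_t\theta^t\E\norm{y_t}$ is finite form a Banach space. On
it, the operator $(\mathsf Fy)_t=\E_ty_{t+1}$ has norm at most $1/\theta$.

Let $(z,x)$ have finite norm, with $x_0$ given, and put $\zeta_t=z_t-H_0x_t$.
The second equation in \eqref{eq:state} reads
\begin{equation}\label{eq:x}
x_{t+1}=\Phi_0x_t+\Gamma\zeta_t+\eta_b(z_t)+B\eps_{t+1}.
\end{equation}
Use this to compute $\E_tz_{t+j}$, and recall that $\sum_jA_jH_0\Phi_0^j=C$.
The first equation in \eqref{eq:state} becomes
\[
W(\mathsf F)\zeta+U(\mathsf F)\eta_b(z)+\sum_{j=0}^m\mathsf F^j\eta_j(z)=0.
\]
Expanding $W^{-1}$ as a power series, we see that this is equivalent to
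\begin{equation}\label{eq:zeta}
\zeta_t=\sum_{i\ge0}N_i\,\E_t\eta(z_{t+i}),
\end{equation}
for matrices $N_i$ that depend only on the benchmark and satisfy
$\sum_i\theta^{-i}\norm{N_i}<\infty$. Since $\Phi_0$ is stable, we can iterate
\eqref{eq:x} and substitute into $z_t=H_0x_t+\zeta_t$. Solutions of finite norm
are thus in one-to-one correspondence with solutions of
\begin{equation}\label{eq:fix}
z=z^{\mathrm{lin}}(x_0)+\KK\eta(z).
\end{equation}
Here $z^{\mathrm{lin}}(x_0)$ is the benchmark solution. The linear operator
$\KK$ depends only on the benchmark, and is bounded both in
$\norm{\cdot}_\theta$ and in the supremum norm. In parts (i)--(iii) we take
$\bar\delta$ small enough that $\KK\eta$ has Lipschitz constant at most
$\delta\norm{\KK}\le1/2$.

\subsubsection*{Part (i).}

For each $x_0$, \eqref{eq:fix} has a unique solution. It is Lipschitz in $x_0$,
with a constant that does not depend on $\delta$. Let $H(x_0)$ be its date-0
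value. By \eqref{eq:zeta}, $H$ is nearly linear, with linear part $H_0$. So
$\Phi(x)=Tx+b(H(x))$ is nearly linear, with linear part $\Phi_0$, and DGP.1
follows from LIN.2.

By Fubini's theorem, for almost every value of $\eps_1$, the continuation of
the solution has finite norm and solves the same problem from $x_1$. Uniqueness
gives $z_1=H(x_1)$, and by induction $z_t=H(x_t)$ for all $t$. Hence
$\sum_{j=0}^mP^j(f_j\circ H)(x)=Cx$ for every $x$. In a suitable norm $\Phi_0$
is a contraction, and so is $\Phi$ for small $\delta$. Backward iteration then
converges in $L^1$ to a stationary process $x_t$, which is a function of
current and past shocks, and $z_t=H(x_t)$ solves the model.

It remains to check DGP.3. Given $x_{t-n}$, the state $x_t$ is a nearly linear
function of the last $n$ shocks, and is therefore onto, by LIN.2. So $x_t$ has
support $\R^n$. By LIN.3, the map $(x,e)\mapsto(x,H(\Phi(x)+Be))$ has a nearly
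linear inverse. Hence $x_t=\Psi(x_{t-1},z_t)$ for a nearly linear $\Psi$, whose
linear part has coefficient $[I-B(H_0B)^{-1}H_0]\Phi_0$ on $x_{t-1}$. For small
$\delta$, $\Psi$ is thus a contraction in its first argument, in a suitable
norm. Starting this recursion from zero at date $t-j$ produces
$\ZZ_t$-measurable vectors that converge in $L^1$ to $x_t$ as $j\to\infty$. So
$x_t$ is $\ZZ_t$-measurable (up to a null set), and DGP.3 follows.

\medskip
For the remaining parts, put $L_j=H_0\Phi_0^{j-1}$ for $j\ge0$. The sequence
$Z(a)=\{Z_j(a)\}_{j\ge1}$ solves the model from date 1, with $x_1=a+B\eps_1$.
The derivation of \eqref{eq:fix}, applied from that date, gives
\begin{equation}\label{eq:fix1}
Z(a)=La+Z^0+\KK\eta(Z(a)).
\end{equation}
Here $La=\{L_ja\}_{j\ge1}$, $Z^0$ is the benchmark's response to the shocks,
and $\KK$ now denotes the corresponding operator on sequences indexed from 1.
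We take $\bar\delta$ small enough that it obeys the same bound.

\subsubsection*{Part (ii).}

The map $h$ is nearly linear, and its linear part $L_0$ has rank $p$. So $h$ is
bi-Lipschitz on the row space $\mathcal U$ of $L_0$.

Let $\psi$ be piecewise affine. Since $H_0B$ is nonsingular, $Z_j(a)$ is a
bi-Lipschitz function of $\eps_j$ given the earlier shocks, and so has a
density. Almost surely, then, $\eta$ and $\psi$ are affine in a neighbourhood
of $Z_j(a)$. Let $\mathcal J_a$ be the operator that multiplies the $j$th term
of a sequence by $D\eta(Z_j(a))$. Its norm is at most $\delta$. Fix a direction
$u\in\R^n$, and set
\[
\dot Z(a)=(I-\KK\mathcal J_a)^{-1}Lu.
\]
By dominated convergence, as $\tau\to0$,
\[
\norm{\eta(Z(a)+\tau\dot Z(a))-\eta(Z(a))-\tau\mathcal J_a\dot Z(a)}_\theta
=o(\tau).
\]
So $Z(a)+\tau\dot Z(a)$ satisfies \eqref{eq:fix1} at $a+\tau u$ up to an error
$o(\tau)$. By the contraction property, it differs from $Z(a+\tau u)$ by
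$o(\tau)$. A second use of dominated convergence shows that $\E\,\psi(Z_j(a))$
has directional derivative $\E[D\psi(Z_j(a))\dot Z_j(a)]$.

As $a'\to a$, we have $Z_j(a')\to Z_j(a)$ for all values of the shocks. Hence
$D\eta(Z_j(a'))$ and $D\psi(Z_j(a'))$ converge almost surely and boundedly to
their values at $a$. It follows that
\[
\dot Z(a')-\dot Z(a)
=(I-\KK\mathcal J_{a'})^{-1}\KK(\mathcal J_{a'}-\mathcal J_a)\dot Z(a)\to0.
\]
The directional derivatives are therefore continuous in $a$, which proves SM.

\subsubsection*{Parts (iii) and (iv).}

In part (iv) the paths have finite norm by hypothesis, so
\eqref{eq:x}--\eqref{eq:fix1} hold in both cases. Let $a_\nu=\nu\Phi_0\xi$, so
that $L_0a_\nu=0$ and $L_ja_\nu=\nu\xi_j$. Fix $a$, and put
$Y_\nu=L(a_\nu+a)+Z^0$. We first show that
\begin{equation}\label{eq:vanish}
\norm{\eta(Z(a_\nu+a))}_\theta\to0.
\end{equation}
In part (iii), the $j$th term of $\eta(Y_\nu)$ tends to zero by NR.1, and is
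bounded by a constant plus $\delta\norm{L_ja+Z_j^0}$. So
$\norm{\eta(Y_\nu)}_\theta\to0$, by dominated convergence. Equation
\eqref{eq:fix1} gives
$\norm{Z(a_\nu+a)-Y_\nu}_\theta\le2\norm{\KK}\norm{\eta(Y_\nu)}_\theta$, and
\eqref{eq:vanish} follows. In part (iv), $Z(a_\nu+a)-Y_\nu$ is uniformly
bounded, because $\eta$ is. The convergence in NR.1 is locally uniform in $z$,
because $\eta$ is Lipschitz. So $\eta(Z_j(a_\nu+a))\to0$ almost surely, and
\eqref{eq:vanish} follows by bounded convergence.

Now \eqref{eq:fix1} and \eqref{eq:vanish} give AL.2. Condition AL.3 is NR.2,
after multiplication by $\Phi_0^{-1}$. For AL.1, apply \eqref{eq:x} at date 0
with $x_0=\Phi^{-1}(a_\nu+a)$, so that $z_0=h(a_\nu+a)$. Multiplying by $L_0$
and rearranging,
\[
z_0=L_0a+(I-L_0\Gamma)\zeta_0-L_0\eta_b(z_0).
\]
By \eqref{eq:zeta} and \eqref{eq:vanish}, $\zeta_0=N_0\eta(z_0)+o(1)$. Hence
\[
\chi(h(a_\nu+a))\to L_0a,\qquad\text{where}\quad
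\chi(z)=z-(I-L_0\Gamma)N_0\eta(z)+L_0\eta_b(z).
\]
The Lipschitz map $\chi$ differs from the identity by a contraction in part
(iii), and by a bounded map in part (iv). In either case, $h(a_\nu)$ is
bounded. Along a subsequence, therefore, $h(a_\nu+\cdot)$ converges pointwise
to a Lipschitz map $h_\infty$ with $\chi(h_\infty(a))=L_0a$.

Let $L_0^+$ be a right inverse of $L_0$, and put
$\bar h=h_\infty\circ L_0^+$. Then $\chi\circ\bar h$ is the identity, so
$\norm{\bar h(w)-\bar h(w')}\ge c_0\norm{w-w'}$ for some $c_0>0$. The range of
$\bar h$ is therefore closed, and it is open by invariance of domain. Thus
$\bar h$ is onto, $\chi$ is its inverse, and $h_\infty(a)=\bar h(L_0a)$. This is
AL.1, along the subsequence.\qed

\subsection{Proof of Proposition~\ref{prop:wn}}

We use the state constructed in the proof of
Proposition~\ref{prop:invertible}(b). The rows of $f$ lie in $\Aa$. The
components of $f_{-k}$ are linearly independent in $\mathscr L$, because that
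map is onto. By Theorem~\ref{thm:rank}, they are a basis of $\Aa_0$.

Let $\psi$ be a row of $\tilde f$, so that $\E[\psi[z]_t\mid\ZZ_{t-1}]=0$. This
conditional expectation is the sum of $\sum_{j<-k}\psi_j(z_{t+j})$ and a
continuous function of $(z_{t-1},\dots,z_{t-k})$. Since the observables have
full support, $\psi_j$ is constant for all $j<-k$. Hence $\psi_{-k}\in\Aa_0$,
and so $\psi_{-k}=v\tr f_{-k}$ for some $v\in\R^p$.

The expression $\psi-v\tr f$ involves no date before $t-k+1$. Its expectation
given $\ZZ_t$ is thus $\Xi(x_t)$, for a Lipschitz function $\Xi$. Its
expectation given $\ZZ_{t-1}$ is $(P\Xi)(x_{t-1})$, and is constant. As
$x_{t-1}$ has full support, Lemma~\ref{lem:conv}(ii) shows that $\Xi$ is
constant. So the corresponding element of $\tilde s_t$ is $v\tr\eps_t$ plus a
constant, and the constant is zero because both have mean zero. Stacking the
rows gives $\tilde s_t=Q\eps_t$, and the normalisation of the covariances gives
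$QQ\tr=I_p$.\qed

\end{document}
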